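# Sparse Optimal Values Can Require Exponentially Many Tasks under a Per-Task Sample Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task reinforcement learning algorithms based on group-sparse or low-rank regression spread the cost of finding a representation over many tasks. Their analyses need the structure to be present in every Bellman iterate. We study what remains when it is present only in the optimal value functions. We consider discounted tasks with $d$ state-action pairs and a generative model, whose optimal values are the same convex combinations of their values at $r$ unknown anchor pairs. Once this representation is known, each task is easy.

We prove that an algorithm limited to $d^{1-\delta}$ adaptive samples per task needs more than $\exp(r/\mathrm{polylog}\,d)$ tasks to reach a small constant loss, even if the optimal values are also jointly $r$-sparse in a known orthonormal basis. The bound holds for each fixed $\delta\in(0,1)$, with $O(\log d)$ actions, $r$ between a polylogarithm and a small power of $d$, and a horizon at least a fixed power of $r$. Two upper bounds, which ignore computation, complete the result. About $d^{r+O(1)}$ tasks suffice with a small budget per task, and the exponential cost disappears if a few tasks may be sampled in full.

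## 1 Introduction

Multi-task reinforcement learning (MTRL) is motivated by problems in which tasks are plentiful but each supplies few samples. Calandriello, Lazaric and Restelli [5] combined fitted $Q$-iteration (FQI) with multi-task regression to exploit this situation. With $d$ features and $T$ tasks, the cost of finding the representation enters their bounds through a factor of about $1+\log(d)/\sqrt T$ for jointly sparse weights (GL–FQI) and $1+d/T$ for low-rank weights (FL–FQI). Their proofs use this structure in the regression targets of every iteration, and they ask how far the assumptions can be relaxed towards conditions on the optimal values. Later guarantees likewise rely on structure in the dynamics or rewards, or on closure under the Bellman operator [2, 9, 10, 11].

Assumptions on optimal values alone are known to be weak in other respects. Some feature maps make a single task exponentially hard even when the features are given [16, 17], and further lower bounds hold when sampling is non-adaptive [18] or excludes some state-action pairs [13]. These results do not measure the cost of *finding* a good representation. Exponential dependence on the size of a latent structure also appears when tasks are very short, as in the lower bound of [12], with one episode per task, and the upper bound of [3], with $r+2$ examples per task. In the latter setting, polynomially many examples per task remove the exponential dependence.

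In this paper we isolate the cost of finding the representation. We assume that it has a favorable classical form: every optimal value is a fixed convex combination of the optimal values at $r$ anchor pairs [8, 15, 19]. Write $H$ for the effective horizon, and poly for a polynomial in $r$, $H$, $\log d$ and the inverse accuracy. We obtain the following results for finite MDPs with $d$ state-action pairs and an adaptive generative model.

| Sampling constraint | Number of tasks | Samples per task |
|---|---|---|
| Budget per task (Thm. 1) | $T\le \exp(r/\mathrm{polylog}\,d)$ | more than $d^{1-\delta}$ are necessary |
| Budget per task (Thm. 2) | $T\ge d^{r+4}\cdot\mathrm{poly}$ | poly suffice |
| Budget on average (Thm. 3) | any $T$ | $\mathrm{poly}\cdot(1+d/T)$ suffice |

The lower bound is for constant accuracy, $O(\log d)$ actions, $\log^C d\le r\le d^{1/C}$ and $H\ge r^C$, where $C$ depends on $\delta$. Thus a few thoroughly sampled tasks can be worth more than exponentially many tasks with $d^{1-\delta}$ samples each.

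The construction can be pictured as follows. Each task contains many *vaults*, which are expensive to open, and a large *table* of random-looking bits. The contents of the vaults jointly encode an address that is common to all tasks. The table entries at that address encode the contents of the vaults, so a learner who knows the address solves the task at once. Both encodings are redrawn for every task, and small parts of them reveal nothing. Partial progress on different tasks therefore cannot be combined. The addressed table is inspired by the cheat sheets of query complexity [1]. The main work is to realize this picture with optimal values that have few anchors.

Section 2 introduces the setting. Section 3 develops the components of the construction, Section 4 proves the lower bound, and Section 5 proves the upper bounds.

## 2 Preliminaries

### 2.1 Multi-Task Reinforcement Learning with a Sample Budget

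We consider $T$ MDPs $\mathcal M_t=(\mathcal X,\mathcal A,R_t,P_t,\gamma)$ with rewards in $[0,1]$. The set $\mathcal Z=\mathcal X\times\mathcal A$ has at most $d$ elements, which we call *pairs*, and $H=1/(1-\gamma)$. The optimal value function $Q_t^*$ is the fixed point of

$$\mathcal T_tQ(z)=R_t(z)+\gamma\sum_xP_t(x|z)\max_aQ(x,a).$$

The features may be any basis of $\mathbb R^{\mathcal Z}$, so their span is closed under $\mathcal T_t$, as assumed in [5]. The tasks are *jointly $r$-sparse* in a basis if the same $r$ basis vectors span a space containing every $Q_t^*$.

A sample at $(t,z)$ returns $R_t(z)$ and a next state drawn from $P_t(\cdot|z)$. An algorithm may choose samples adaptively, interleave the tasks and randomize. It has *budget $n$* if it draws at most $n$ samples from each task. It returns policies $\pi_1,\dots,\pi_T$, and as in [5] its loss for a distribution $\mu$ on $\mathcal Z$ is

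$$\mathcal L_\mu=\frac1T\sum_{t=1}^T\big\|Q_t^*-Q_t^{\pi_t}\big\|_{2,\mu}^2 .$$

The notation $\|\cdot\|$ stands for the maximum norm, and $\widetilde O$ hides logarithms of $d$, $H$ and the inverse accuracy. We use two standard facts: $\|f-Q^*\|\le H\|f-\mathcal Tf\|$, and a policy $\pi$ greedy for $f$ satisfies $\|Q^*-Q^\pi\|\le2H\|f-Q^*\|$ [14].

### 2.2 Fitted Q-iteration with anchors

An *interpolator with $r$ anchors* is a map

$$(\Pi f)(z)=\sum_{i=1}^r\lambda_i(z)f(z_i),$$

where $z_1,\dots,z_r\in\mathcal Z$ and each $\lambda(z)$ is a probability vector.

**Assumption 1 (Shared anchors).** *There is an interpolator $\Pi$ with at most $r$ anchors such that $\Pi Q_t^*=Q_t^*$ for every $t$.*

Neither the anchors nor the weights are known to the learner. The assumption implies that the matrix of optimal values has rank at most $r$.

Given any interpolator, FQI needs samples only at its anchors. Let $\widehat{\mathcal T}$ be the empirical Bellman operator built from $n_0$ samples at each pair where it is evaluated. The following lemma is a version of the classical analysis in [8, 15, 19].

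**Lemma 1.** *Fix a task, an interpolator $\Pi$ with $r$ anchors, a pair $z$ and $\zeta>0$. Let $f$ and $\hat f$ be the fixed points of $\Pi\mathcal T$ and $\Pi\widehat{\mathcal T}$, and let $e(z)=|f-\mathcal Tf|(z)$ and $\hat e(z)=|\hat f-\widehat{\mathcal T}\hat f|(z)$. Then $\|f-Q^*\|\le H\|\Pi Q^*-Q^*\|$. Moreover, with probability at least $1-2(r+1)\exp(-2n_0\zeta^2/H^4)$,*

$$\|\hat f-f\|\le\zeta\qquad\text{and}\qquad|\hat e(z)-e(z)|\le3\zeta .$$

*Proof.* Both maps are $\gamma$-contractions that preserve $[0,H]^{\mathcal Z}$. The first claim follows from $\|f-Q^*\|\le\gamma\|f-Q^*\|+\|\Pi Q^*-Q^*\|$. By Hoeffding's inequality, with the stated probability $|\widehat{\mathcal T}f-\mathcal Tf|\le\zeta/H$ at $z$ and at all anchors. Then $\|\hat f-f\|\le\gamma\|\hat f-f\|+\zeta/H$ and $|\hat e(z)-e(z)|\le2\|\hat f-f\|+\zeta/H$. □

In particular, if $\Pi$ is known, every MDP with $\Pi Q^*=Q^*$ can be solved with a number of samples independent of $d$.

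## 3 Hiding and Computing with Optimal Values

We describe MDPs through their Bellman equations. A *network* has finitely many states, each with a list of actions. Each pair $z$ has a reward $R(z)\in[-1,1]$ and weights $w(z,x)\ge0$, whose sum over $x$, the *mass*, is less than one. Its values are the unique solution of

$$Q(z)=R(z)+\sum_xw(z,x)V(x),\qquad V(x)=\max_aQ(x,a). \tag{1}$$

If all masses are at most $\gamma$, these are the optimal values of the $\gamma$-discounted MDP that moves to $x$ with probability $w(z,x)/\gamma$, and otherwise to an absorbing state with zero reward. We shift the rewards to $[0,1]$ at the end of the construction.

A *stop action* has zero reward and zero mass. A *literal* is a bit or its complement. A state *holds* a Boolean function $g$ *at scale $a$* if its value is $ag$.

Fix integers $q\ge2$ and $h\ge1$, and set

$$m=qh,\qquad \beta=1-\frac1{4qm},\qquad p=2^{-(m-h)} .$$

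Note that $\beta^{2m}\ge1-1/(2q)\ge3/4$. Let $D=D(q)$ be a positive integer with $(1+1/(2q))^{D-1}\ge2D$.

### 3.1 Vaults

A vault stores a bit $s$ under a key $\xi\in\{0,1\}^m$. Its action values depend on $(s,\xi)$ through few functions, yet a query is unlikely to reveal anything about $s$. The idea of supporting linear optimal values by rarely observed rewards is due to Weisz et al. [16, 17]. We need a discounted version with few actions whose size is not much larger than its query complexity.

**Lemma 2 (Vault).** *There is a network, depending on $(s,\xi)$, with masses at most $\beta$, at most $m$ actions per state and at most $4(2m+2)^D2^m(eq)^h$ states, such that:*

1. *Every literal of $(s,\xi)$ is held at scale $1$ by a fixed state.*
2. *For every pair, $Q(z)=c(z)+\sum_g\alpha(z,g)\,g(s,\xi)$, where $g$ ranges over conjunctions of at most $D$ literals. The coefficients do not depend on $(s,\xi)$, and they satisfy $|c(z)|\le1$, $\alpha\ge0$ and $\sum_g\alpha(z,g)\le2$.*
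3. *The weights do not depend on $(s,\xi)$. Each reward $R(z)$ is either constant, or zero unless $\xi$ belongs to a fixed set $E_z\subseteq\{0,1\}^m$ of density at most $p$.*

*Proof.* Define

$$\rho=\beta^{m+h+1}\frac{m}{m-h},\qquad a_j=\rho^{1-j},\qquad c_j=\frac{\beta a_{j+1}}{m-h}.$$

Since $m+h+1\le2m$, we have $\rho\ge(1-\frac1{2q})\frac q{q-1}\ge1+\frac1{2q}$. Hence $a_D\le1/(2D)$.

For each sequence $g$ of $j\in\{1,\dots,D\}$ literals, identified with its conjunction, we create a state $[g]$. We claim that it holds $g$ at scale $a_j$. By uniqueness, it suffices to exhibit a solution of (1) with this property.

*Sequences of length $D$.* The state $[g]$ has a stop action and one further action. The latter has reward $-(D-1)a_D$ and puts weight $a_D$ on $[\ell]$ for each occurrence of a literal $\ell$ in $g$. Its mass is at most $1/2$ and its value is $a_D(\sum_\ell\ell-D+1)$. Therefore $V([g])=a_Dg$.

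*Sequences of length $j<D$.* From $[g]$ the agent guesses the key one bit at a time, and then discards $h$ of its guesses one at a time. This uses three kinds of nodes, private to $g$, each with a score $S$.

- A *guess node* is a string $y\in\{0,1\}^i$ with $i<m$. Its score is $m-i+\sum_{l\le i}\mathbf 1\{y_l=\xi_l\}$, and its two actions append a bit. The empty string is $[g]$.
- A *drop node* is an assignment $y\in\{0,1\}^I$ with $I\subseteq[m]$ and $|I|>m-h$. This includes all completed guesses. Its score is $\sum_{l\in I}\mathbf 1\{y_l=\xi_l\}$, and each action removes one coordinate from $I$.
- A *final node* is such an assignment with $|I|=m-h$, scored in the same way. Its only action has zero reward and weight $\beta/(m-h)$ on $[g,\mathbf 1\{\xi_l=y_l\}]$ for each $l\in I$.

Let $\tau(v)$ be the number of steps from node $v$ to a final node. The action leading from a guess or drop node $v$ to a child $v'$ has weight $\beta$ on $v'$. Its reward is $c_j\beta^{\tau(v)}g\,\chi(v')$, where $\chi(v')=1$ if $v'$ is a drop node that agrees with $\xi$ on all its coordinates, and $\chi(v')=0$ otherwise. We propose the values

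$$Q(v\to v')=c_j\beta^{\tau(v)}g\,S(v'),\qquad V(v)=c_j\beta^{\tau(v)}g\,\big(S(v)-\chi(v)\big). \tag{2}$$

The first equation in (1) holds for these actions because the reward cancels the term $-\chi(v')$. For the second equation, a correct guess preserves the score, and so does dropping an incorrect coordinate. If every coordinate of a drop node is correct, each action lowers the score by one, which accounts for $-\chi(v)$. A final node has value $\beta a_{j+1}gS(v)/(m-h)=c_jgS(v)$, as (2) requires. Finally,

$$V([g])=c_j\beta^{m+h}mg=\rho a_{j+1}g=a_jg .$$

This proves the claim, and property 1 follows from $a_1=1$.

Each product $gS(v)$ is a sum of at most $m$ conjunctions of at most $D$ literals, and $c_jm\le2$. Together with the formula for length $D$, this gives property 2. Property 3 holds because $\chi(v')=1$ fixes more than $m-h$ bits of $\xi$. For the size, there are at most $2(2m+2)^D$ sequences, and each has at most $2^m(1+\sum_{i\le h}\binom mi)\le2\cdot2^m(eq)^h$ nodes. □

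### 3.2 Circuits and restarts

All circuits below have gates of fan-in two.

**Lemma 3 (Circuits).** *Suppose both literals of every input of a circuit are held at scale $a\le1$. By adding two states per gate, each with at most five actions of mass at most $1/2$, we can hold both literals of every gate of depth $i$ at scale $a'=a4^{-i}$. The new rewards and weights do not depend on the input. Each new action value is $0$ or $a'(g_1+g_2-1)$, where $g_1,g_2$ are literals of the inputs of the gate.*

*Proof.* Proceed in order of depth. The state for a gate literal $g$ has a stop action, and one action for each assignment of the two inputs that makes $g$ true. Let $g_1,g_2$ be the literals describing this assignment. They are held at scales $b_1,b_2\ge4a'$. Give the action reward $-a'$ and weights $a'/b_1$ and $a'/b_2$ on their states. The maximum of the action values is then $a'g$. □

Circuits shrink the scale. The standard device of random restarts will restore it.

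**Lemma 4 (Restart).** *Let an MDP with kernel $P$ and discount $\beta$ have optimal values $Q,V$, and let $o$ be a state. For $\gamma\ge\beta$, the MDP with the same rewards, kernel $\frac\beta\gamma P+(1-\frac\beta\gamma)\delta_o$ and discount $\gamma$ has optimal values*

$$Q'=Q+\frac{\gamma-\beta}{1-\gamma}V(o),\qquad V'(o)=\frac{1-\beta}{1-\gamma}V(o).$$

*Proof.* For a constant $c$, the function $Q+c$ solves the new Bellman equation exactly when $c=\beta c+(\gamma-\beta)(V(o)+c)$. □

If $V(o)$ is the same in all tasks, a restart magnifies it and leaves the differences between tasks unchanged. This will allow the anchors to vary much more across tasks than the vaults do.

Our last component combines the connection between codes and resilient functions [6] with the sparse encoding circuits of Gál et al. [7]. Appendix A gives a proof.

**Proposition 1 ([6, 7]).** *For every $B\ge2$ there is a linear map $F:\mathbb F_2^{128B}\to\mathbb F_2^B$, computed by a circuit of size $O(B\log^2B)$ and depth $O(\log B)$, with the following property. If at most $B$ input bits are fixed and the others are independent and uniform, then the output is uniform.*

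## 4 A Lower Bound on the Number of Tasks

### 4.1 The Construction

Let $m\ge5$ and let $\kappa\le2^m$ be a positive integer. Set

$$k=128\kappa,\quad B_1=km,\quad N_1=128B_1,\quad B_2=(m+1)N_1,\quad N_2=128B_2 .$$

Let $F_1$ and $F_2$ be the maps of Proposition 1 for $B_1$ and $B_2$. Partition $[N_2]$ into $k$ blocks of size $B_2/\kappa$, and let $i(j)$ be the block containing $j$.

A task is described by $\omega=(s,\xi,\sigma)$. Here $s$ consists of $N_1$ bits, $\xi$ consists of $N_1$ keys, and $\sigma$ is a table of bits $\sigma_{j,x}$ indexed by $j\in[N_2]$ and $x\in\{0,1\}^m$. An *address* is a tuple $b=(b_1,\dots,b_k)$ of $m$-bit strings. It selects the entries $u_j=\sigma_{j,b_{i(j)}}$. The tasks with address $b$ are

$$\Omega_b=\{\omega:\ F_1s=b,\ \ F_2u=(s,\xi)\}. \tag{3}$$

Let $\mathcal G$ contain the conjunctions of at most $D$ literals of a single $(s_i,\xi_i)$, and the literals of the gates that compute $F_1s$. The *decoder* is the circuit that computes $F_2u$ from $u$, interprets the result as $(s,\xi)$, and evaluates every member of $\mathcal G$. Let $\Delta$ be its depth, which also bounds the depth of the circuit for $F_1$. Put $a=4^{-\Delta-1}$. We require

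$$H\ge\frac{32qm^2}{a^2},\qquad\text{so that}\qquad \eta:=\frac{8qm^2}{aH}\le\frac a4\quad\text{and}\quad\gamma\ge\beta . \tag{4}$$

The MDP $\mathcal M(\omega)$ has five parts. It is defined for every $\omega$, without reference to $b$. The values stated below are those for $\omega\in\Omega_b$.

**(a) Address modules.** Take one vault for each $(s_i,\xi_i)$ and attach the circuit for $F_1s$ by Lemma 3. For each literal $\ell$ of the output, make a separate copy of this network. Add to it a state $o_\ell$ of value $a(\ell-1)$, using one action with reward $-a$ and a weight of at most $1/4$ on the state holding $\ell$.

Turn the copy into a $\beta$-discounted MDP with its own absorbing state, multiply its rewards by $\eta$, and apply Lemma 4 at $o_\ell$. Since $(1-\beta)H\eta a=2m$, the value of $o_\ell$ becomes $2m(\ell-1)$. By Lemmas 2–4, every pair of the module has value

$$Q(z)=\eta\Big(c(z)+\sum_{g\in\mathcal G}\alpha(z,g)g\Big)+2m\frac{\gamma-\beta}{1-\beta}(\ell-1), \tag{5}$$

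with fixed coefficients satisfying $|c(z)|\le1$, $\alpha\ge0$ and $\sum_g\alpha(z,g)\le2$. The last term depends only on $b$.

**(b) Match states.** For $i\in[k]$ and $x\in\{0,1\}^m$, the state $\mathrm{match}(i,x)$ has a stop action and an action of reward $1$. The latter puts weight $1/(2m)$ on $o_\ell$ for each of the $m$ literals asserting that a bit of the $i$-th string of $F_1s$ agrees with $x$. Its value is one minus the Hamming distance between $x$ and $b_i$. Hence the state has value $\mathbf 1\{x=b_i\}$.

**(c) The table.** For $j\in[N_2]$ and $v\in\{0,1\}$, build a binary tree of depth $m$ whose edges are actions with weight $\beta$ and zero reward. Leaf $x$ has one action with zero reward. It puts weight $\beta$ on $\mathrm{match}(i(j),x)$ if $\sigma_{j,x}=v$, and it is a stop action otherwise. All action values off the path to $b_{i(j)}$ are zero. The root holds $\mathbf 1\{u_j=v\}$ at scale $\beta^{m+1}\ge3/4$.

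**(d) The decoder.** Attach the decoder to these roots by Lemma 3. For each $g\in\mathcal G$, add a state whose single pair $z_g$ has value $ag$. This needs a weight of at most $1/3$ on the state holding $g$. By (3), these functions take the same values as in (5).

**(e) Decisions.** For each $j$, a decision state has actions $v=0,1$, with zero reward and weight $\beta$ on the root of tree $(j,v)$. A start state has one pair $z_0$, with zero reward and weight $\beta/N_2$ on each decision state. We also add two absorbing states with rewards $+1$ and $-1$, whose values are $\pm H$.

All weights in (b)–(e) are converted to transitions with discount $\gamma$. We duplicate actions so that every state has exactly $m$. Finally, we replace each reward $R$ by $(1+R)/2$, which changes each value $Q$ to $(H+Q)/2$.

**Lemma 5.** *There is a constant $C_1=C_1(q)\ge1$ such that:*

1. *There are at most $\kappa^2m^{C_1}2^m(eq)^h$ pairs, and (4) holds whenever $H\ge(\kappa m)^{C_1}$.*
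2. *For each $b$, the tasks in $\Omega_b$ satisfy Assumption 1 with at most $\kappa m^{C_1}$ anchors.*
3. *For each $b$, these tasks are jointly $\kappa m^{C_1}$-sparse in an orthonormal basis that does not depend on $b$.*

*Proof.* We have $N_2=O(\kappa m^2)$ and $\log\kappa=O(m)$. So the decoder has $\kappa m^{O(D)}$ gates and depth $O(D+\log(\kappa m))$. There are $2km$ modules with $N_1$ vaults each, and $O(N_22^m)$ match and table states. This gives the first claim.

The final change of rewards preserves convex relations among values, so we prove the second claim before that change. Take as anchors all pairs in (d) and (e), and the pairs on the path to $b_{i(j)}$ in each tree, including the leaf action. There are $\kappa m^{O(D)}$ of them. Anchors and their duplicates are represented trivially. By (4) and (5), every other pair satisfies

$$Q(z)=c_b(z)+\sum_{g\in\mathcal G}\lambda_g(z)Q(z_g),\qquad\lambda_g\ge0,\quad\sum_g\lambda_g\le\frac{2\eta}a\le\frac12,\quad|c_b(z)|\le2m+1\le\frac H2 .$$

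Here $\lambda_g=\eta\alpha(z,g)/a$ in the modules and $\lambda_g=0$ elsewhere. All coefficients are common to the tasks in $\Omega_b$. Let $\nu=1-\sum_g\lambda_g\ge1/2$. Assigning the weights $(\nu\pm c_b(z)/H)/2$ to the anchors of value $\pm H$ completes a convex combination.

For the third claim, consider the pairs outside the table first. Their values are fixed affine functions of the inputs and gates of the decoder, because the bits of $b$ belong to $\mathcal G$. They therefore lie in a fixed subspace of dimension $\kappa m^{O(D)}$. On these pairs, extend an orthonormal basis of that subspace. On the table pairs, use the Haar basis obtained by repeatedly halving the set. It contains a constant vector, and the indicator of any pair has $O(m)$ nonzero coefficients. The values in the table equal the constant $H/2$, except at $O(N_2m^2)$ pairs determined by $b$. The claim follows. □

### 4.2 Theoretical Analysis

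**Theorem 1 (Lower bound).** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds for all sufficiently large $d$. Let*

$$\log^Cd\le r\le d^{1/C},\qquad H\ge r^C,\qquad T\le\exp\big(r/\log^Cd\big).$$

*There are a state-action space with at most $d$ pairs and at most $\log_2d$ actions, an orthonormal basis, and a pair $z_0$ with this property. For every algorithm with budget $n\le d^{1-\delta}$, there are $T$ tasks that satisfy Assumption 1, are jointly $r$-sparse in the basis, and give*

$$\mathbb E\,\mathcal L_\mu\ge\frac1{64},\qquad\text{where }\mu\text{ is the point mass at }z_0 .$$

*This remains true if each sample reveals the entire distribution $P_t(\cdot|z)$.*

**Remark 1 (comparison with GL–FQI and FL–FQI).** Take $r=d^{o(1)}$ and $H=r^C$. Lemma 1, with all pairs as anchors, solves each task separately to constant accuracy with $d^{1+o(1)}$ samples. A bound of the form $\mathrm{poly}\cdot(1+d/T)$ would reduce this to $d^{o(1)}$ at $T=d$. Theorem 1 shows that more than $d^{1-\delta}$ samples remain necessary up to $T=\exp(r/\log^Cd)$. This does not contradict the theorems of [5], which also assume sparse dynamics and restricted eigenvalue conditions on the design. It shows that these hypotheses cannot be traded for joint sparsity, low rank and shared anchors of the optimal values, even with an adaptively chosen design.

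**Remark 2 (comparison with single-task lower bounds).** In [16, 17] the tasks remain hard when the features are revealed. Here revealing the representation makes every task easy, by Lemma 1. To our knowledge, Theorem 1 is the first exponential lower bound on the number of tasks needed to find such a representation with a generative model. It is information-theoretic and does not rely on sampling noise.

*Proof of Theorem 1.* **Parameters.** Choose $q\ge2$ with $\log_2(eq)/q\le\delta/8$, and put $C=\max\{C_1+1,32/\delta\}$. Let $m$ be the largest multiple of $q$ with $2^m\le d^{1-\delta/4}$, and let $\kappa=\lfloor r/m^{C_1}\rfloor$. For large $d$ we have $1\le r/\log^Cd\le\kappa\le2^m$, so $T\le e^\kappa$. Also $H\ge(\kappa m)^{C_1}$.

By Lemma 5, the number of pairs is at most $m^{C_1}d^{\delta/16+1-\delta/4+\delta/8}\le d$, and tasks from a common $\Omega_b$ have the required structure. Moreover, for large $d$,

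$$2np\le2^{q+1}d^{-5\delta/8}\le d^{-\delta/2}. \tag{6}$$

**A stronger oracle.** The MDP depends on $\omega$ only through vault rewards and table leaves. We answer a query at leaf $x$ of tree $(j,v)$ by revealing $\sigma_{j,x}$. We answer a query at a pair $z$ with nonconstant reward, in any copy of vault $i$, by revealing whether $\xi_i\in E_z$. If it is, we also reveal $(s_i,\xi_i)$ and call the vault *open*. These answers determine the reward and transition distribution at every queried pair. We bound the loss under a prior, so we may fix all the randomness of the algorithm, including that used to simulate next states.

**Two distributions.** Under $\mathbb P_0$, let $b,\omega_1,\dots,\omega_T$ be independent and uniform. Let $\mathcal V$ be the event that $\omega_t\in\Omega_b$ for every $t$. By Proposition 1, $\mathbb P_0(\mathcal V)=2^{-T(B_1+B_2)}$. Our prior is $\mathbb P_1=\mathbb P_0(\cdot\mid\mathcal V)$.

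The parameters consistent with a transcript form a product set. An open vault fixes $(s_i,\xi_i)$. An unopened vault leaves $s_i$ free and excludes from $\xi_i$ a set of density at most $np$. A table entry is either fixed or free. Under $\mathbb P_0$, given the transcript, the parameters are uniform on this product set and independent of $b$.

**Little is found in any one task.** Say that block $i$ is *touched* in a task if some entry $\sigma_{j,b_i}$ with $i(j)=i$ has been read in that task. Let $\mathcal E$ be the event that, in every task, fewer than $\kappa$ vaults are open and fewer than $\kappa$ blocks are touched.

Under $\mathbb P_0$, given the past, each query opens a new vault with probability at most $p/(1-np)\le2p$. A given task therefore has at least $\kappa$ open vaults with probability at most $\binom n\kappa(2p)^\kappa\le(2np)^\kappa$.

Given the transcript, the blocks of a task are touched independently, with probabilities summing to at most $n2^{-m}$. So at least $\kappa$ of them are touched with probability at most $(n2^{-m})^\kappa$. By (6), for large $d$,

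$$\mathbb P_0(\mathcal E)\ge1-2T(2np)^\kappa\ge1-2\big(ed^{-\delta/2}\big)^\kappa\ge0.9 . \tag{7}$$

**The distributions agree on $\mathcal E$.** Fix a task $t$ and draw $j\in[N_2]$ uniformly and independently. Let $Y$ consist of $b$, the transcript, $j$, and the bit $u_j$ of task $t$. The event $\mathcal E$ is determined by $Y$.

On $\mathcal E$, the value of $Y$ fixes fewer than $\kappa\le B_1$ bits of $s$ in each task, and at most $(\kappa-1)B_2/\kappa+1\le B_2$ bits of $u$. The remaining bits of $s$ and $u$ are uniform, independent, and independent of the keys. By Proposition 1, $F_1s=b$ has conditional probability $2^{-B_1}$. Given also $(s,\xi)$, the equality $F_2u=(s,\xi)$ has probability $2^{-B_2}$. The tasks are conditionally independent, so

$$\mathbb P_0(\mathcal V\mid Y)=2^{-T(B_1+B_2)}=\mathbb P_0(\mathcal V)\qquad\text{on }\mathcal E .$$

By Bayes' rule, every value of $Y$ in $\mathcal E$ has the same probability under $\mathbb P_0$ and $\mathbb P_1$.

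**The loss.** Let $W$ be the probability that $\pi_t$ chooses the wrong action $1-u_j$ on reaching decision state $j$ from $z_0$. It is a function of $Y$. On $\mathcal E$, at most a fraction $B_2/N_2=1/128$ of the bits of $u$ have been read in task $t$, and under $\mathbb P_0$ an unread bit is uniform. With (7), this gives

$$\mathbb E_1W\ge\mathbb E_1[W\mathbf 1_{\mathcal E}]=\mathbb E_0[W\mathbf 1_{\mathcal E}]\ge0.9\cdot\frac{127}{128}\cdot\frac12>\frac13 .$$

After the final change of rewards, the two choices at a decision state differ in optimal value by $\beta^{m+2}/2$. Hence

$$\mathbb E_1\big[Q_t^*(z_0)-Q_t^{\pi_t}(z_0)\big]\ge\frac{\beta^{m+3}}2\,\mathbb E_1W\ge\frac38\cdot\frac13=\frac18 .$$

Jensen's inequality and averaging over $t$ give $\mathbb E_1\mathcal L_\mu\ge1/64$. Some instance in the support of $\mathbb P_1$ therefore has at least this expected loss. □

## 5 Learning the Anchors

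We now show that the exponent in Theorem 1 is nearly the right one, and that the exponential cost comes from the per-task budget. Neither algorithm is claimed to be computationally efficient, and we do not optimize the powers of $H$. Throughout, $r\le d$, $\epsilon\in(0,1)$, and

$$\zeta=\frac\epsilon{36H^2},\qquad\varphi=\frac{\epsilon^2}{8H^2}.$$

Both algorithms first select an interpolator, choosing arbitrarily if none passes their test. They then draw fresh samples at its anchors in every task, compute $\hat f$ as in Lemma 1, and return the greedy policy.

### 5.1 Many Tasks with Small Budgets

**Theorem 2.** *Under Assumption 1, there is an algorithm with budget $\widetilde O(rH^8/\epsilon^2)$ that achieves $\mathbb E\,\mathcal L_\mu\le\epsilon^2$ for every $\mu$, whenever $T$ exceeds a threshold of order $\widetilde O(r\,d^{r+4}H^4/\epsilon^4)$.*

**Remark (tightness).** Take $r=d^{o(1)}$ and $H=r^C$ in Theorem 1, and $\epsilon=1/10$. For every budget between that of Theorem 2 and $d^{1-\delta}$, the logarithm of the required number of tasks lies between $r/\log^Cd$ and $O(r\log d)$.

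*Proof.* The candidates are the interpolators with $r$ anchors whose weights are multiples of $1/G$, where $G=\lceil rH^2/\zeta\rceil$. There are $N\le d^r(G+1)^{dr}$ of them. Let $L=\lceil(4d/\varphi)\log(N/\varphi)\rceil$ and assume $T\ge2d^{r+2}L/\varphi$, which is the stated threshold. Choose $n_0=\widetilde O(H^4/\zeta^2)$ so that the failure probability in Lemma 1 is at most $\varphi/(dL)$.

For each tuple of anchors and each pair $z$, draw $L$ tasks uniformly among those not yet used. In each, take $n_0$ samples at every anchor and at $z$, and reject every candidate with these anchors for which $\hat e(z)>5\zeta$. At the end, select any surviving candidate. The tests use at most $d^{r+1}L\le\varphi T/(2d)$ tasks. Including the final phase, the budget is $(2r+1)n_0$.

Rounding the true weights changes each $\lambda(z)$ by at most $r/G$ in $\ell_1$-norm. This gives a candidate with $\|\Pi Q_t^*-Q_t^*\|\le\zeta/H$ for all $t$. By Lemma 1, its fixed points are within $\zeta$ of $Q_t^*$, so its residuals $e_t(z)$ are at most $2\zeta$. It undergoes at most $dL$ tests and survives with probability at least $1-\varphi$.

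Call a candidate *bad* if, for some $z$, more than $\varphi T/d$ tasks have $e_t(z)>8\zeta$. Given the past, each draw for its anchors and this $z$ finds such a task with probability at least $\varphi/(2d)$. The test then rejects with probability at least $1/2$. Thus some bad candidate survives with probability at most $N\exp(-L\varphi/(4d))\le\varphi$.

If the selected candidate is not bad, then all but $\varphi T$ tasks have $e_t(z)\le8\zeta$ at every pair, and so $\|f-Q_t^*\|\le8H\zeta$. For each such task, with probability at least $1-\varphi$, the greedy policy loses at most $2H\cdot9H\zeta=\epsilon/2$. Every policy loses at most $H$. Hence $\mathbb E\,\mathcal L_\mu\le\epsilon^2/4+4\varphi H^2\le\epsilon^2$. □

### 5.2 A Few Tasks with Large Budgets

**Theorem 3.** *Under Assumption 1, for every $T$ there is an algorithm that achieves $\mathbb E\,\mathcal L_\mu\le\epsilon^2$ for every $\mu$, and whose average number of samples per task is at most*

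$$\mathrm{poly}(r,H,1/\epsilon,\log d)\Big(1+\frac dT\Big).$$

**Remark (comparison with regression).** In regression, uneven budgets are not needed to obtain a polynomial number of tasks. Suppose entries of $Q_t^*$ could be read directly. Reading two random entries per task estimates the matrix $\frac1T\sum_tQ_t^*Q_t^{*\mathsf T}$. For every interpolator, $\frac1T\sum_t\|Q_t^*-\Pi Q_t^*\|_2^2$ is a linear function of this matrix, with coefficients of total size at most $4d$. So $\mathrm{poly}(d/\epsilon)$ tasks and $r+2$ entries per task would recover the values with mean squared error $\epsilon^2$. The exponential gap between Theorems 1 and 3 arises because values are observed only through the Bellman equation.

*Proof.* Draw $J=\lceil r/\varphi\rceil$ tasks independently and uniformly, and let $\zeta'=\zeta/(4rH)$. Apply Lemma 1 to each with all pairs as anchors. With $\widetilde O(JdH^4/\zeta'^2)$ samples in total, this gives estimates with $\|\widehat Q_i-Q_i^*\|\le\zeta'$ for all $J$ tasks, except with probability $\varphi$.

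Select an interpolator $\widehat\Pi$ with $r$ anchors such that $\|\widehat\Pi\widehat Q_i-\widehat Q_i\|\le2\zeta'$ for all $i$. The true interpolator qualifies. The selected one then satisfies $\|\widehat\Pi Q_i^*-Q_i^*\|\le4\zeta'$.

Now draw one more task $t$ uniformly. The $J+1$ optimal value functions span a space of dimension at most $r$. Choose among them a basis of maximal volume, breaking ties at random. By Cramer's rule, each of the functions is a combination of this basis with coefficients in $[-1,1]$, as in the barycentric spanners of [4]. By exchangeability, the last draw belongs to the basis with probability at most $r/(J+1)\le\varphi$.

If it does not, then $\|\widehat\Pi Q_t^*-Q_t^*\|\le4r\zeta'=\zeta/H$. By Lemma 1, $\widetilde O(rH^4/\zeta^2)$ fresh samples give $\|\hat f-Q_t^*\|\le2\zeta$, except with probability $\varphi$. Hence $\mathbb E\,\mathcal L_\mu\le(4H\zeta)^2+3\varphi H^2\le\epsilon^2$. □

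## 6 Conclusions

We studied MTRL when a small set of anchors is shared by the optimal value functions and nothing is assumed about the Bellman iterates. The factor $1+d/T$ of low-rank regression can still be attained, up to polynomial factors, if the learner may concentrate samples on a few tasks. With a budget of $d^{1-\delta}$ on every task, and in the parameter range of Theorem 1, the number of tasks must be exponential in $r$ up to polylogarithmic factors in the exponent. Joint sparsity in a known basis does not prevent this.

Our construction uses logarithmically many actions and a horizon at least polynomial in $r$. We have not determined whether either requirement can be removed, or whether the number of tasks is exactly $d^{\Theta(r)}$.

## A Proof of Proposition 1

Following the two-layer construction of [7], we find sparse matrices $A_1,A_2$ over $\mathbb F_2$ such that $A_2A_1x\in\mathbb F_2^{128B}$ has more than $B$ ones for every nonzero $x\in\mathbb F_2^B$.

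*First layer.* For $i=0,\dots,\lfloor\log_2B\rfloor$, the matrix $A_1$ has a group of $n_i=\lceil1000\cdot2^i\log(2B)\rceil$ rows. Their entries are independently equal to one with probability $2^{-i-1}$. If $x$ has weight $w\in[2^i,2^{i+1})$, each row of this group has inner product one with $x$ with probability

$$\frac{1-(1-2^{-i})^w}2>0.3 .$$

By Hoeffding's inequality, fewer than a quarter of the rows do so with probability at most $e^{-n_i/200}\le(2B)^{-5\cdot2^i}$. There are at most $(2B)^{2^{i+1}}$ such vectors, so the total failure probability is at most $\sum_i(2B)^{-3\cdot2^i}<1/4$. The expected number of ones in $A_1$ is $O(B\log^2B)$. By Markov's inequality, we can fix $A_1$ with $O(B\log^2B)$ ones such that, for every nonzero $x$, at least a quarter of some group of coordinates of $A_1x$ equal one.

*Second layer.* Each of the $128B$ rows of $A_2$ independently picks one uniform coordinate from every group and keeps each pick with probability $1/2$. For nonzero $x$, the coordinates of $A_2A_1x$ are independent, and each equals one with probability at least $1/8$. By Hoeffding's inequality, at most $B$ of them equal one with probability at most $\exp(-2\cdot15^2B/128)<2^{-B}$. A union bound over $x$ gives a suitable $A_2$, which has $O(B\log B)$ ones.

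*The map.* Let $F=A_1^{\mathsf T}A_2^{\mathsf T}$. Computing each parity by a balanced tree gives a circuit of size $O(B\log^2B)$ and depth $O(\log B)$. Suppose at most $B$ inputs are fixed and the linear map induced on the others is not onto. Then some nonzero $x$ has $F^{\mathsf T}x=A_2A_1x$ supported on the fixed inputs, which is impossible. The induced map is therefore onto, and the output is uniform. □
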